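# The Price of a Common Shape in Highest Density Conformal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a prediction region of the form $g(x)+\sigma(x)C$ can be when the response is multi-modal and need not follow a location–scale model. The KDE-HPD method of Sampson and Chan outputs regions of this form. We allow any measurable location $g$, positive scale $\sigma$ and shape $C$, and any amount of training data. Suppose that, at each $x$, the required conditional probability is carried by $b$ intervals of length $\delta\le 1/b$ with left endpoints in $[0,1]$. For $b\ge3$, the worst-case expected length of the best valid region is $\delta^{2/b}$, up to a factor that lies between positive absolute constants and tends to one as $b$ grows. For $b=2$ it has order $\delta\log(1/\delta)$. For fixed $b\ge3$, the exponent $2/b$ persists, up to an arbitrarily small loss, with one uniform covariate and separated 1-Lipschitz mode curves that may depend on $\delta$. We also give a mixture of linear regressions in which the best region has length of order $\delta^{2/b}$, while every valid region built on the conditional mean and standard deviation has expected length bounded away from zero.

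## 1 Introduction

We study the length of prediction sets for a response $Y$, given a predictor $X$, when one set must be reused at every value of the predictor. Let $(X,Y)\sim P$. A *location–scale region* is

$$\hat C(x)=g(x)+\sigma(x)C, \tag{1}$$

where $g$ and $\sigma>0$ are measurable functions and the *shape* $C\subset\mathbb R$ is a Borel set. The triple $(g,\sigma,C)$ may be random, provided it is independent of $(X,Y)$. It may therefore be fitted to a sample of any size. For $0<\alpha<1$, the region is *valid* if

$$\mathbb P\{Y\in\hat C(X)\}\ge1-\alpha. \tag{2}$$

Write $|\cdot|$ for Lebesgue measure, or for the cardinality of a finite set. Let $L(P)$ be the infimum of $\mathbb E|\hat C(X)|$ over valid location–scale regions.

The KDE-HPD method of Sampson and Chan (2024a) outputs a region of the form (1). It takes black-box estimates of $g$ and $\sigma$ and obtains $C$ from a kernel density estimate of the standardized residuals. Their Theorem 2 shows that the estimated set approaches the highest predictive density set, under regularity conditions, when $Y=g(X)+\sigma(X)\epsilon$ with $\epsilon$ independent of $X$. Our goal is to find how much of this guarantee can survive without that model.

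### 1.1 Motivation and Preview

For one interval, the form (1) costs nothing, because all intervals are affine images of each other. For several intervals the answer is less clear. The shape $C$ may have many more components than the response has modes, and $g(x)$ and $\sigma(x)$ may align different components with the modes at different $x$. Nothing requires them to be a mean and a standard deviation.

Suppose that $b$ intervals of length $\delta$, with left endpoints in $[0,1]$, give conditional coverage $1-\alpha$ at every $x$. The highest predictive density set then has length at most $b\delta$. For fixed $b$ and $\alpha$, we find the following orders as $\delta\to0$.

| Number of intervals | Worst case of $L(P)$ |
|---|---|
| $b=1$ | $\delta$ |
| $b=2$ | $\delta\log(1/\delta)$ |
| $b\ge3$ | $\delta^{2/b}$ |

With three or more intervals, no choice of estimators, kernel or calibration rule brings a valid region of the form (1) close to the oracle in the worst case. There is still room for improvement: a suitable location and scale can beat the conditional mean and standard deviation by a power of $\delta$.

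Section 2 describes the construction behind the upper bound. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

### 1.2 Related Work

Split conformal prediction with normalized residuals has the form (1) with $C$ an interval (Lei et al., 2018). Chen et al. (2016) showed that, at the population level, sets built around the conditional modes can be smaller than intervals built around the regression function. Our lower bounds allow every shape, center and scale.

Other methods let the shape vary with $x$. These include HPD-split (Izbicki et al., 2022), the conditional density sets of Sampson and Chan (2024b), and the unions of intervals of Gao et al. (2025). Ohn (2026) gives a minimax theory for conformal highest density sets. Those lower bounds measure estimation error and vanish as the sample grows. Ours measure the cost of the form (1), and hold even when $P$ is known.

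The closest mathematical work concerns small sets that contain copies of many patterns. Erdős and Kakutani (1957) and Davies et al. (1960) constructed null sets containing a similar copy of every finite set. Alon et al. (2009) showed that the smallest subset of a cyclic group of order $N$ containing a translate of every $b$-element set has size $N^{1-1/b}$, up to absolute constants. With $N=1/\delta$, this is the discrete analogue of (1) without a scale. Their counting argument suggests the exponent $2/b$ for two parameters, and our Lemma 1 is a continuous version of it. The matching upper bound for arbitrarily clustered modes, the limiting constant one, the logarithm at $b=2$ and the result for one covariate need further arguments.

Random unions of small cells were used to study affine copies by Kolountzakis (1997). Our weighted second moment calculation follows the form used by Mossel et al. (2022).

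## 2 The Proposed Construction

Let $b\ge3$ and $0<\delta\le1/b$. Given measurable functions $\mu_1,\dots,\mu_b$ with values in $[0,1]$, we want $\hat C(x)$ to contain

$$U(x)=\bigcup_{j=1}^b[\mu_j(x),\mu_j(x)+\delta].$$

A pattern with well separated modes has about $\delta^{-2}$ distinguishable affine copies. A random set of density $p$ contains each copy with probability about $p^b$, which suggests taking $p\approx\delta^{2/b}$. This reasoning fails when most of the modes form a tight cluster, since a dilation barely changes the distances within the cluster. We therefore raise the density near a few anchor points, to which such a cluster can be moved.

Set

$$h=b\delta,\qquad \Delta=b^{12}h,\qquad p=\Delta^{2/b},\qquad \psi(z)=\max\Big\{1,\big(b^2\operatorname{dist}(z,b^{-1}\mathbb Z)\big)^{-2/3}\Big\}.$$

Say that a set $A$ *accepts* $U$ if $a+vU\subset A$ for some rational $a$ and some rational $v\in[1-1/b,1]$.

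**Algorithm 1**

**Input:** $b$, $\delta$ and $\mu_1,\dots,\mu_b$.

**Procedure:**

1. If $\Delta\ge1$, output $[0,1+\delta]$ and stop.
2. Select each cell $Q=[lh,(l+1)h)$, $l\in\mathbb Z$, that meets $[0,1+2/b]$ independently with probability $\pi_Q=\min\{1,p\inf_Q\psi\}$.
3. Let $A$ be the union of the intervals $[lh,(l+1)h+\delta]$ over the selected cells.
4. Draw independent copies $A_0,A_1,\dots$ of $A$, and set $C=\bigcup_{i\ge0}b^{-i}A_i$.
5. Let $i(x)$ be the first $i$ for which $A_i$ accepts $U(x)$. Take the first pair $(a,v)$ that witnesses this in a fixed enumeration. Set $g(x)=-a/v$ and $\sigma(x)=b^{i(x)}/v$.

**Output:** $\hat C(x)=g(x)+\sigma(x)C$, which contains $U(x)$ whenever $i(x)<\infty$.

### 2.1 Location and Scale Discussion

Algorithm 1 uses the mode functions, so it is an existence proof rather than a method for data analysis. For given $g$ and $\sigma$, the shortest fixed valid shape is a highest density set of the marginal law of $\{Y-g(X)\}/\sigma(X)$, when that law has a density. This set is the population target of KDE-HPD. The upper bounds below therefore also hold for that target, once the method is given a suitable location and scale.

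## 3 Theoretical Guarantees

**Assumption 1.** There are measurable functions $\mu_1,\dots,\mu_b$ with values in $[0,1]$ such that $\mathbb P\{Y\in U(X)\mid X\}\ge1-\alpha$ almost surely.

**Assumption 2.** $Y=\mu_K(X)+\delta\xi$, where $\mu_1,\dots,\mu_k$ take values in $[0,1]$, the label $K$ is uniform on $\{1,\dots,k\}$, and $\xi$ has a bounded density $f_\xi$ supported on $[0,1]$. The variables $X,K,\xi$ are independent. In this case we set $b=\lceil(1-\alpha)k\rceil$.

**Remark:** Assumption 1 holds if each highest predictive density set is a union of at most $b$ subintervals of $[0,1]$, each of length at most $\delta$. Assumption 2 describes a mixture of $k$ regressions. It implies Assumption 1, because any $b$ components carry probability $b/k\ge1-\alpha$.

Let $W(b,\delta)$ be the supremum of $L(P)$ over all laws satisfying Assumption 1, with $X$ of any finite dimension. Clearly $W(1,\delta)\le\delta$. A response uniform on $[0,\delta]$ gives $W(b,\delta)\ge(1-\alpha)\delta$ for every $b$.

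**Theorem 1.** *For all $0<\alpha<1$, $b\ge3$ and $0<\delta\le1/b$,*

$$(125b)^{-1/b}\,\delta^{2/b}\le W(b,\delta)\le b^{40/b}\,\delta^{2/b}.$$

*For each law satisfying Assumption 1, the upper bound is met by a nonrandom region with conditional coverage at least $1-\alpha$ at almost every $x$.*

**Remark:** Both prefactors tend to one as $b\to\infty$. If $\delta\to0$ and $b/\log(1/\delta)\to c\in(0,\infty)$, then $W(b,\delta)\to e^{-2/c}$, although the oracle length tends to zero. If $b/\log(1/\delta)\to\infty$ with $b\delta\le1$, the best region is asymptotically no shorter, in the worst case, than the fixed interval $[0,1+\delta]$. For $b=20$ and $\delta=0.001$, the oracle length is at most $0.02$ and $W(b,\delta)>0.33$.

**Theorem 2.** *For each $0<\alpha<1$ there is $c_\alpha>0$ such that, for $0<\delta\le1/2$,*

$$c_\alpha\,\delta\log(1/\delta)\le W(2,\delta)\le2\delta\{\log_2(1/\delta)+2\}.$$

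**Remark:** A location and a scale can match the positions of two modes, but they cannot also match the widths. The logarithm counts the possible orders of magnitude of the ratio of separation to width.

The next result compares the best location and scale with the usual ones in a mixture of linear regressions.

**Theorem 3.** *Let Assumption 2 hold with $b\ge3$, with $X$ uniform on $[0,1]^k$ and $\mu_j(x)=x_j$. There is $c>0$, depending only on $k$, $\alpha$ and $f_\xi$, such that the following hold for all sufficiently small $\delta$.*

*(i) $c\,\delta^{2/b}\le L(P)\le b^{40/b}\delta^{2/b}$.*

*(ii) If $g$ and $\sigma$ are the conditional mean and standard deviation, then every valid region $g(x)+\sigma(x)C$ has expected length at least $c$.*

The lower bounds in Theorems 1 and 3 use enough covariates to generate every configuration of modes. A Lipschitz curve visits only $O(1/\delta)$ configurations at resolution $\delta$, so counting them gives a much weaker bound when $b\ge4$. The exponent is nevertheless unchanged.

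**Theorem 4.** *Fix $k$, $\alpha$ and $f_\xi$ as in Assumption 2, with $b\ge3$, and fix $\varepsilon>0$. Let $X$ be uniform on $[0,1]$. For every sufficiently small $\delta$ there are 1-Lipschitz functions $\mu_1,\dots,\mu_k:[0,1]\to[0,1]$, with $\mu_{j+1}-\mu_j\ge1/(2k)$, for which the law in Assumption 2 satisfies*

$$L(P)\ge\delta^{2/b+\varepsilon}.$$

These results do not conflict with Theorem 2 of Sampson and Chan (2024a), which assumes the location–scale model. They show that its conclusion cannot extend to general mixtures of regressions for any valid method with output (1).

## 4 Conclusion

We found the worst-case length of location–scale regions when $b$ intervals of width $\delta$ in a bounded range suffice for conditional coverage. Relative to the oracle, a common shape costs a logarithmic factor for two intervals. It costs a factor of order $\delta^{-(1-2/b)}$ for each fixed $b\ge3$.

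The lower bounds count the whole region, as KDE-HPD outputs it. They do not hold if $g$ is unrestricted and the region is afterwards intersected with a known bounded range. In that case $C$ could store all discretized patterns far apart, and $g$ could select one. We leave open whether $\varepsilon$ can be removed from Theorem 4, and what the exponent is for smoother curves of one covariate.

## Appendix

### A Preliminary Lemmas

For $0<\beta\le1$, say that a set *$\beta$-hits* mode $j$ if its intersection with $[\mu_j,\mu_j+\delta]$ has measure at least $\beta\delta$.

In the lower bounds we condition on $(g,\sigma,C)$, bound a probability uniformly in this triple, and then average. A null shape covers nothing in our examples, and a shape of infinite measure gives infinite length. Rescaling $C$ and $\sigma$, we may therefore take $|C|=1$, so that $|\hat C(x)|=\sigma(x)$.

**Lemma 1.** *Let $b\ge3$, $\delta\le1$ and $|C|=1$, and let $\mu_1,\dots,\mu_b$ be independent and uniform on $[0,1]$. The event that some $g+\sigma C$ with $g\in\mathbb R$ and $0<\sigma\le t$ $\beta$-hits all $b$ modes has probability at most $45b\,\delta^{-2}(t/\beta)^b$.*

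*Proof.* For $v>0$ define

$$F(u,v,y)=\frac{\big|C\cap\big(u+v[y-\delta/b,\;y+\delta+\delta/b]\big)\big|}{\beta v\delta}.$$

By Fubini's theorem, $\int F\,dy=(1+2/b)/(\beta v)$ and $\int F\,du=(1+2/b)/\beta$. Let

$$H=\int_{1/t}^\infty\int_{\mathbb R}\prod_{j=1}^bF(u,v,\mu_j)\,du\,\frac{dv}{v^2}.$$

Integrating first over $\mu_2,\dots,\mu_b$ and then over $u$ gives

$$\mathbb EH\le\Big(\frac{1+2/b}{\beta}\Big)^b\int_{1/t}^\infty v^{-b-1}dv\le\frac{e^2}{b}\Big(\frac t\beta\Big)^b.$$

Suppose that $g+\sigma C$ hits all the modes, with $\sigma\le t$. Put $v_0=1/\sigma$ and $u_0=-g/\sigma$, so that $|C\cap(u_0+v_0[\mu_j,\mu_j+\delta])|\ge\beta v_0\delta$. Consider the rectangle

$$|u-u_0|\le\frac{\delta v_0}{2b},\qquad 0\le v-v_0\le\frac{\delta v_0}{4b}.$$

On it, $|u+vy-u_0-v_0y|\le v\delta/b$ for all $y\in[0,2]$. Hence $F(u,v,\mu_j)\ge v_0/v\ge\{1+1/(4b)\}^{-1}$ for every $j$, and

$$H\ge\frac{\delta^2}{4b^2}\Big(1+\frac1{4b}\Big)^{-b-2}\ge\frac{\delta^2e^{-5/12}}{4b^2}.$$

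Markov's inequality completes the proof, since $4e^{29/12}<45$. ∎

**Lemma 2.** *Under Assumption 2, let $\eta=\{1-\alpha-(b-1)/k\}/3>0$ and $\beta=\eta/\|f_\xi\|_\infty$. If a valid region has expected length $\ell$, then with probability at least $\eta$ it has length at most $\ell/\eta$ and $\beta$-hits at least $b$ modes.*

*Proof.* If fewer than $b$ modes are hit, the conditional coverage is at most $(b-1)/k+\eta=1-\alpha-2\eta$. So at least $b$ modes are hit with probability at least $2\eta$. The length exceeds $\ell/\eta$ with probability at most $\eta$. ∎

We also use the following rescaling. Suppose $\sigma\in(s/2,s]$, and put $v_0=s/\sigma\in[1,2)$ and $u_0=-gv_0$. The map $y\mapsto u_0+v_0y$ sends $g+\sigma C$ to $sC$. If mode $j$ is $\beta$-hit, then

$$|sC\cap[z_j,z_j+2\delta]|\ge\beta\delta,\qquad z_j=u_0+v_0\mu_j. \tag{3}$$

### B Proof of Theorem 1

**Lower bound.** Let $X$ be uniform on $[0,1]^b$ and $\mu_j(x)=x_j$. With probability $1-\alpha$, let $Y$ be uniform on one of the $b$ modes, chosen uniformly at random. With probability $\alpha$, let it be uniform on $[2,2+\Lambda]$. Assumption 1 holds.

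Take a valid region of expected length $\ell$. We may assume $\ell\le1$. If $q_j$ is the fraction of mode $j$ that it covers, then

$$1-\alpha\le\frac{1-\alpha}b\sum_j\mathbb Eq_j+\frac\alpha\Lambda.$$

Fix $\beta<1$. By Markov's inequality, some mode fails to be $\beta$-hit with probability at most $r_\Lambda=b\alpha/\{(1-\alpha)(1-\beta)\Lambda\}$. Put $t_0=\beta\{\delta^2/(45b)\}^{1/b}$. Lemma 1 gives $\mathbb P\{|\hat C(X)|\le t\}\le r_\Lambda+(t/t_0)^b$, so

$$\ell\ge\int_0^{t_0}\{1-r_\Lambda-(t/t_0)^b\}\,dt=t_0\Big(\frac b{b+1}-r_\Lambda\Big).$$

Let $\Lambda\to\infty$ and then $\beta\to1$. We obtain $W(b,\delta)^b\ge\delta^2/(45eb)\ge\delta^2/(125b)$.

**Upper bound.** If $\Delta\ge1$, then $(1+\delta)^b\le e\le eb^{26}\delta^2$, which suffices. Assume from now on that $\Delta<1$, so that $h<b^{-12}$.

*Step 1: the size of $A$.* The integral of $\psi$ over one period is $1/b+4/b^2$. All cells lie in $[0,1+3/b]$, and each selected cell contributes length at most $h(1+1/b)$. Thus

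$$\mathbb E|A|\le p(1+1/b)(1+3/b)(1+4/b)\le pe^{8/b}. \tag{4}$$

*Step 2: a random copy of a pattern.* Fix $0\le\mu_1\le\dots\le\mu_b\le1$, and let $U$ be the corresponding union. Steps 2–4 show that

$$\mathbb P(A\text{ does not accept }U)\le b^{-2}. \tag{5}$$

Among the sets of $\lfloor b/2\rfloor+1$ indices, let $M$ minimize the diameter of $\{\mu_j:j\in M\}$, and call this diameter $w_0$. Put

$$w=\max(w_0,h),\qquad \mu_*=\min_{j\in M}\mu_j,\qquad y_j=\mu_j-\mu_*,\qquad R_j=\max(w,|y_j|).$$

Then $h\le w\le R_j\le1$, and $R_j=w$ for $j\in M$.

Let $z_*=\lceil b\mu_*\rceil/b$. Draw $u$ uniformly on $[0,w/b]$ and, independently, $v$ uniformly on $[1-1/b,1]$. Set

$$z_j=z_*+u+vy_j\in[0,1+2/b].$$

The cell $Q$ containing $z_j$ lies within $3R_j$ of $z_*$. Since $(3b^2)^{2/3}\le b^2$,

$$\pi_Q^{-1}\le p^{-1}\min\{1,b^2R_j^{2/3}\}\qquad\text{whenever }\pi_Q<1. \tag{6}$$

*Step 3: the second moment.* Let $T$ be the set of cells that contain some $z_j$ and have $\pi_Q<1$. Write $\pi(T)=\prod_{Q\in T}\pi_Q$, and define

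$$Z=\mathbb E_{u,v}\big[\mathbf 1\{\text{all cells of }T\text{ are selected}\}/\pi(T)\big].$$

If $Z>0$, the pairs $(u,v)$ that put every $z_j$ in a selected cell form a finite union of polygons with positive area. This set has an interior point, so one of the corresponding affine maps has rational coefficients. Since $v\le1$ and each selected cell was extended by $\delta$, the set $A$ accepts $U$.

We have $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E[\pi(T\cap T')^{-1}]$, where $T'$ is an independent copy of $T$. Chebyshev's inequality gives

$$\mathbb P(Z=0)\le\mathbb E\big[\pi(T\cap T')^{-1}\mathbf 1\{T\cap T'\ne\emptyset\}\big]. \tag{7}$$

Condition on $T'$. For each cell of $T\cap T'$, choose one index $l$ with $z_l$ in that cell, and let $J$ be the set of chosen indices. By (6),

$$\pi(T\cap T')^{-1}\le\omega_J:=\Delta^{-2|J|/b}\prod_{l\in J}\min\{1,b^2R_l^{2/3}\}.$$

Let $P_{ij}$ be the conditional probability that $z_i$ and $z_j$ both lie in cells of $T'$. Given $T'$, the expectation in (7) is at most

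$$\sum_{i\le j}P_{ij}\max\{\omega_J:\min J=i,\ \max J=j\}.$$

To prove (5), it is therefore enough to show that $P_{ij}\omega_J\le b^{-4}$ for every $J$ with extreme indices $i$ and $j$.

*Step 4: bounding the overlaps.* Put $R=\max_{l\in J}R_l=\max(R_i,R_j)$ and $D=y_j-y_i$. The density of $z_l$ is at most $b/R_l$. If $D>0$, the joint density of $(z_i,z_j)$ is at most $b^2/(wD)$. Since $T'$ has at most $b$ cells,

$$P_{ij}\le b^2h/R,\qquad P_{ij}\le b^4h^2/(wD).$$

Suppose $|J|>b/2$. Then $J$ meets $M$, so $R\le w+D$. Also $D\ge w_0$, by the choice of $M$. If $D\ge h$, these facts give $R\le2D$. If $D<h$, they give $w=h$ and $R\le2h$. In both cases,

$$P_{ij}\le2b^4h^2/(wR). \tag{8}$$

There are four cases.

(a) If $|J|=1$, then $\omega_J\le\Delta^{-2/3}b^2R^{2/3}$. As $R\ge h$, we get $P_{ij}\omega_J\le b^4(h/\Delta)^{2/3}$.

(b) If $2\le|J|\le b/2$, then $\omega_J\le\Delta^{-1}b^4R^{4/3}$. As $R\le1$, we get $P_{ij}\omega_J\le b^6h/\Delta$.

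(c) If $|J|>b/2$, $|J|\ge3$ and $|J\cap M|\ge2$, then $\omega_J\le\Delta^{-2}b^6w^{4/3}R^{2/3}\le\Delta^{-2}b^6wR$. By (8), $P_{ij}\omega_J\le2b^{10}(h/\Delta)^2$.

(d) Otherwise $|J|>b/2$, and either $|J|=2$ or $|J\cap M|=1$. Then $2\le|J|\le\lceil b/2\rceil\le2b/3$, so $\omega_J\le\Delta^{-4/3}b^4(wR)^{2/3}$. By (8) and $wR\ge h^2$, we get $P_{ij}\omega_J\le2b^8(h/\Delta)^{4/3}$.

Since $h/\Delta=b^{-12}$, all four bounds are at most $b^{-4}$. This proves (5).

*Step 5: the expected length.* Let $\lambda=b/(b-1)\le e^{3/(2b)}$. By (4), $\mathbb E|C|\le\lambda pe^{8/b}$. By (5), $\mathbb P\{i(x)\ge i\}\le b^{-2i}$ for every $x$. Setting $\sigma(x)=\infty$ when $i(x)=\infty$, we obtain

$$\mathbb E\sigma(x)\le\lambda\sum_{i\ge0}b^ib^{-2i}=\lambda^2.$$

Some realization of $A_0,A_1,\dots$ therefore satisfies

$$\frac{|C|}{\lambda pe^{8/b}}+\frac{\mathbb E_X\sigma(X)}{\lambda^2}\le2.$$

For this realization, $i(x)<\infty$ at almost every $x$. Define $g=0$ and $\sigma=1$ at the remaining points. The region contains $U(x)$ almost everywhere, so it has the stated conditional coverage. By the arithmetic–geometric mean inequality, its expected length is at most

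$$\lambda^3pe^{8/b}\le(e^{25/2}b^{26}\delta^2)^{1/b}\le b^{40/b}\delta^{2/b}.\qquad∎$$

### C Proof of Theorem 2

**Upper bound.** Take

$$C=[0,1]\cup\bigcup_{i=0}^{\lfloor\log_2(1/\delta)\rfloor}[2^i,2^i+1],\qquad g=\min(\mu_1,\mu_2),\qquad t=|\mu_2-\mu_1|.$$

If $t<\delta$, set $\sigma=\delta$. Otherwise set $\sigma=2^{-i}t\in[\delta,2\delta)$, where $i=\lfloor\log_2(t/\delta)\rfloor$. The region contains both modes, and $|C|\le\log_2(1/\delta)+2$.

**Lower bound.** We first show that all distances between $N$ distinct points of the line lie in $N-1$ intervals of the form $[r_i/2,r_i]$. Sort the gaps between consecutive points as $\gamma_1\le\dots\le\gamma_{N-1}$, and let $r_i=\gamma_1+\dots+\gamma_i$, with $r_0=0$. A distance $r$ is a sum of distinct gaps, so it lies in some $(r_{i-1},r_i]$. It must then use a gap of index at least $i$. Hence $r\ge\gamma_i$, and $2r\ge r_{i-1}+\gamma_i=r_i$.

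Since $W(2,\delta)\ge(1-\alpha)\delta$, we may assume that $\delta$ is small. Use Assumption 2 with $\xi$ uniform and $k=\lfloor2/(1-\alpha)\rfloor$, which gives $b=2$. Let $X$ be uniform on $[0,1]$, and set

$$\mu_j(x)=(j-1)t(x),\qquad t(x)=\delta^{(1+x)/4}.$$

For small $\delta$, these functions take values in $[0,1]$ and $t\ge6\delta$. The variable $\log t(X)$ is uniform on an interval of length $\frac14\log(1/\delta)$.

Take $\eta$ and $\beta$ from Lemma 2, and fix $s$, an integer power of two. Call a cell of the grid $\delta\mathbb Z$ *heavy* if it meets $sC$ in measure at least $\beta\delta/3$. There are $N\le3s/(\beta\delta)$ heavy cells.

Suppose that $\sigma(x)\in(s/2,s]$ and two modes are hit. By (3), there are two heavy cells whose left endpoints are at a distance in

$$[t-3\delta,\;2(k-1)t+3\delta]\subset[t/2,\;2kt].$$

Thus $t(x)\in[r_i/(4k),2r_i]$ for some $i<N$. This event has probability at most $4N\log(8k)/\log(1/\delta)$.

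For a valid region of expected length $\ell$, the powers of two $s\le2\ell/\eta$ sum to at most $4\ell/\eta$. Lemma 2 now yields

$$\eta\le\frac{48\,\ell\log(8k)}{\eta\beta\,\delta\log(1/\delta)},$$

which is the required bound on $\ell$. ∎

### D Proof of Theorem 3

**(i)** The upper bound follows from Theorem 1. For a valid region of expected length $\ell$, apply Lemma 2, and then apply Lemma 1 to each set of $b$ modes. This gives

$$\eta\le\binom kb\,45b\,\delta^{-2}\Big(\frac{\ell}{\eta\beta}\Big)^b,$$

so $\ell\ge c\,\delta^{2/b}$.

**(ii)** Here $\sigma$ is prescribed, so we do not normalize $|C|$. Let $\bar X$ be the average of the coordinates of $X$, and let $r^2=k^{-1}\sum_j(X_j-\bar X)^2$. Write $X_j-\bar X=\sqrt k\,r\,\Theta_j$. Then $\sigma^2=r^2+\delta^2\operatorname{Var}(\xi)$, and $Y$ is covered exactly when

$$\sqrt k\,r\,\Theta_K+\delta(\xi-\mathbb E\xi)\in\sigma C.$$

Given $\xi$, $K$ and $r\ge\delta$, this confines $\Theta_K$ to a set of measure $\sigma|C|/(\sqrt k\,r)\le|C|$.

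The law of $X$ is bounded by a constant multiple of the standard normal law on $\mathbb R^k$. Under the normal law, $\Theta$ is independent of $r$ and uniform on the unit sphere of the hyperplane $\{\sum_j\theta_j=0\}$. This hyperplane has dimension $k-1\ge2$, so each $\Theta_j$ has a density.

It follows that there is $c_0>0$, not depending on $\delta$, such that any shape with $|C|\le c_0$ has coverage at most $(1-\alpha)/4+\mathbb P(r<\delta)$. For small $\delta$ this is at most $(1-\alpha)/2$. Validity therefore forces $\mathbb P(|C|>c_0)\ge(1-\alpha)/2$. Since $C$ is independent of $X$ and $\sigma\ge r$, the expected length is at least $c_0(1-\alpha)\mathbb E(r)/2$. ∎

### E Proof of Theorem 4

The curves must defeat every shape, including shapes chosen after seeing them. We draw them one scale at a time. At each scale we summarize a shape by a function from a family small enough for a union bound.

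*Step 1: the curves.* Take $\eta$ and $\beta$ from Lemma 2, and fix an integer $S>2/\varepsilon$. Put

$$B=\lfloor(2\delta)^{-1/S}\rfloor,\qquad\rho_i=B^{-i},\qquad\kappa=\frac{\eta}{2kS^2},\qquad\tau=(\log B)^{-2}.$$

For small $\delta$ we have $B\ge8$ and $2\delta\le\rho_S\le4\delta$. A *level-$i$ cell* is an interval $[l\rho_i,(l+1)\rho_i)$ with $l\in\mathbb Z$.

For $0\le i<S$ and each level-$i$ cell $I\subset[0,1)$, draw $V_I$ uniformly on $[0,1]^k$, all independently. Define

$$\mu_j^{(0)}=\frac{j-1}k,\qquad\mu^{(i+1)}(x)=\mu^{(i)}(x)+\kappa\rho_iV_I\quad(x\in I).$$

Make each increment continuous by interpolating linearly from its preceding value over the first fraction $\eta/(2S)$ of every cell after the first. Each coordinate of an increment then has slope at most $2S\kappa/\eta$ in absolute value. Let $\mu$ be $\mu^{(0)}$ plus the $S$ continuous increments, extended continuously to $x=1$.

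Each $\mu_j$ is 1-Lipschitz, and $0\le\mu_j-\mu^{(0)}_j\le2\kappa\le1/(2k)$. This gives the stated range and separation. Moreover, $\mu=\mu^{(S)}$ outside a set of measure at most $\eta/2$.

*Step 2: choosing a realization.* Let $\mathcal G_i$ consist of the 1-periodic functions $G:\mathbb R\to\{1,2,\dots\}$ that are constant on level-$i$ cells, and for which the values of $G-1$ on the cells of one period sum to at most $7B^{i-2}$. The families $\mathcal G_0$ and $\mathcal G_1$ contain only the constant 1. For $i\le S$,

$$\log|\mathcal G_i|\le7B^{i-2}\log(B^S+1).$$

For $J\subset\{1,\dots,k\}$ of size $b$ and $y\in\mathbb R^k$, define

$$H_J(G,y)=\int_1^2\int_0^1\prod_{j\in J}G(u+vy_j)\,du\,dv.$$

Both $\mu^{(i)}$ and $\mu^{(i+1)}$ are constant on each level-$i$ cell $I\subset[0,1)$. For $G\in\mathcal G_{i+1}$, call $I$ *bad for $(J,G)$* if

$$H_J\big(G,\mu^{(i+1)}(I)\big)>\frac{e^2}\tau\,\mathbb E_VH_J\big(G,\mu^{(i)}(I)+\kappa\rho_iV\big),$$

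where $V$ is uniform on $[0,1]^k$. No cell is bad at level 0, because $G\equiv1$ there.

At a level $i\ge1$, condition on the earlier levels. The $B^i$ cells are then bad independently, each with probability at most $\tau e^{-2}$ by Markov's inequality. By the Chernoff bound, at least $\tau B^i$ of them are bad with probability at most $e^{-\tau B^i}$. The sum of these probabilities over $i$, $J$ and $G$ is at most

$$\binom kb\sum_{i=1}^{S-1}\exp\big[-B^{i-1}\{\tau B-7\log(B^S+1)\}\big],$$

which tends to zero with $\delta$. We may therefore fix a realization in which, for every $i$, $J$ and $G$, the bad cells have total length at most $\tau$.

*Step 3: summarizing a shape.* Fix any $C$ with $|C|=1$ and any $s>0$. The measure

$$\nu(E)=s^{-1}\sum_{n\in\mathbb Z}|sC\cap(E+n)|$$

is 1-periodic and has mass one per period. For a level-$i$ cell $Q$, let $Q^*$ be the union of $Q$ and its three neighbors on each side. Define

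$$G_i(z)=1+\Big\lfloor\frac{\nu(Q^*)}{B^2\rho_i}\Big\rfloor\qquad(z\in Q).$$

The values $\nu(Q^*)$ sum to 7 over one period, so $G_i\in\mathcal G_i$. For $v\in[1,2]$, Fubini's theorem gives

$$\begin{aligned}
\mathbb E\,G_{i+1}(z+v\kappa\rho_iV_j)
&\le1+\frac1{\kappa\rho_i}\int_z^{z+2\rho_i}\frac{\nu([t-4\rho_{i+1},t+4\rho_{i+1}])}{B^2\rho_{i+1}}\,dt\\
&\le1+\frac{8\,\nu([z-\rho_i,z+3\rho_i])}{\kappa B^2\rho_i}\;\le\;\frac9\kappa\,G_i(z).
\end{aligned}$$

The coordinates of $V$ are independent, so

$$\mathbb E_VH_J(G_{i+1},y+\kappa\rho_iV)\le(9/\kappa)^bH_J(G_i,y).$$

Let $E_s$ be the union, over $i$ and $J$, of the level-$i$ cells that are bad for $(J,G_{i+1})$. Step 2 gives $|E_s|\le S\binom kb\tau$. Starting from $H_J(G_0,\cdot)=1$ and iterating, we find that for $x\notin E_s$ and every $J$,

$$H_J\big(G_S,\mu^{(S)}(x)\big)\le\big\{e^2\tau^{-1}(9/\kappa)^b\big\}^S. \tag{9}$$

*Step 4: a short region cannot hit $b$ modes.* Suppose that $x\notin E_s$, that $\mu(x)=\mu^{(S)}(x)$, and that a region with $\sigma(x)\in(s/2,s]$ $\beta$-hits the modes in $J$. Take $u_0$, $v_0$ and $z_j$ as in (3).

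If $|u-u_0|\le\delta$ and $|v-v_0|\le\delta$, then $z=u+v\mu_j(x)$ is within $2\delta$ of $z_j$. Since $\rho_S\ge2\delta$, the set $Q^*$ for the level-$S$ cell of $z$ contains $[z_j,z_j+2\delta]$. Hence, for $j\in J$,

$$G_S(z)\ge\frac{\beta\delta}{sB^2\rho_S}\ge\frac{\beta}{4sB^2}.$$

By periodicity in $u$, it follows that $H_J(G_S,\mu(x))\ge\delta^2\{\beta/(4sB^2)\}^b$. Comparing this with (9), and using $B^2\le\delta^{-2/S}$, gives

$$s\ge c\,\delta^{2/b+2/S}(\log B)^{-2S/b}, \tag{10}$$

where $c>0$ does not depend on $\delta$ or on the region.

Now suppose that a valid region has expected length $\ell<\delta^{2/b+\varepsilon}$, and condition on its triple. On the event in Lemma 2 we have $\beta\delta\le\sigma(x)\le\ell/\eta$. Thus $\sigma(x)\in(s/2,s]$ for one of $O(\log B)$ powers of two $s\le2\ell/\eta$.

Since $2/S<\varepsilon$, each such $s$ violates (10) when $\delta$ is small. So either $\mu(x)\ne\mu^{(S)}(x)$, or $x\in E_s$ for one of these $s$. Uniformly in the triple, this has probability at most

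$$\eta/2+O(\tau\log B)=\eta/2+O(1/\log B).$$

For small $\delta$ this is less than $\eta$, which contradicts Lemma 2. ∎
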